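# The Bayes Error of Two-Class Gaussian Clustering From a Banded Kernel: The Price of Limited Memory on Long Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

When only the last $L$ points of a stream are stored, the Gram matrix is known on a band. For a symmetric two-class Gaussian mixture in dimension $p$, with $L$ proportional to $p$, we compute the smallest misclassification rate achievable from this band on a stream much longer than $p$. The answer holds at every signal strength and is given by two explicit scalar equations. It is also a lower bound for streams of any length proportional to $p$. We further obtain the limiting mutual information, by showing that it solves a Hamilton–Jacobi equation in which the bandwidth plays the role of time. The formula measures how far online spectral clustering can be improved without enlarging the memory. The estimator that attains it is not claimed to run in polynomial time.

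## 1. Introduction

A stream too large to store can still be clustered from inner products computed as the points arrive. If the last $L$ points are kept, these products form the banded kernel
$$[\mathbf K_L]_{i,i'}=\tfrac1p\,\mathbf x_i^\top\mathbf x_{i'}\,\mathbf 1_{|i-i'|<L}.$$
Lebeau, Couillet & Chatelain (2022), henceforth LCC, analyzed its spectrum through a circulant approximation. They derived the error of the classifier that reads the signs of the dominant eigenvector. They left open the information-theoretic question of what the best use of $\mathbf K_L$ achieves.

Without the mask, the Bayes-optimal performance was predicted by Lesieur et al. (2016) and established by Miolane (2017). Masks can also be handled when the noise entries are *independent* (Behne & Reeves, 2021; Guionnet et al., 2022). Here, however, the noise is a masked Wishart matrix, which is close to an independent ensemble only in much higher dimension (Brennan et al., 2021). For $L$ of order $p$, the dependence changes the answer. Replica predictions exist for dependent noise that is rotationally invariant (Barbier et al., 2024; Chen et al., 2026), but a band has no such invariance. To our knowledge, its Bayes error has been neither computed nor conjectured.

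Our approach is to uncover the band one block diagonal at a time. In the coordinates given by partial correlations, each new diagonal carries fresh noise and acts as a weak rank-one observation. It also changes the vector that the next diagonal will observe. Tracking both effects gives a closed equation, which can be solved.

For the two-class model, the contributions are the following:

- a variational formula for the mutual information of long streams when $\lim L/p<1$ (Theorem 3.1), together with its explicit solution (Proposition 3.2);
- a lower bound on the error of every algorithm based on $\mathbf K_L$, which is attained in the long-stream limit (Theorem 3.3);
- a comparison with the error predicted in LCC. In particular, the error of an oracle that knows the centroids is reached on long streams if and only if $\lim L/p\geqslant1$ (Corollary 4.1).

Section 2 sets up the model, section 3 states the results and section 4 compares them with spectral clustering. Section 5 lists what remains open.

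**Proofs and borrowed ideas.** The proofs are in the appendices. The parametrization by partial correlations is classical (Morf et al., 1978; Joe, 2006). The Hamilton–Jacobi approach to inference is due to Mourrat (2021) and is close to the adaptive interpolation of Barbier & Macris (2019). Barbier et al. (2018) treated structured matrices one layer at a time. The use of a few revealed labels follows Montanari (2008) and Deshpande et al. (2017).

## 2. Model and problem setting

### 2.1. General framework

**Assumption 2.1.** $\mathbf x_i=j_i\boldsymbol\mu+\mathbf z_i\in\mathbb R^p$ for $1\leqslant i\leqslant n$. The $j_i$ are uniform signs, the $\mathbf z_i$ are standard Gaussian, and all are independent. The power $\lambda=\|\boldsymbol\mu\|^2>0$ is fixed and known.

**Assumption 2.2.** As $p\to\infty$, $L/p\to\ell\in(0,\infty)$ and $n/p\to N\in(0,\infty)$.

In the notation of LCC, $c=1/N$ and $\varepsilon=2\ell/N$. The *long-stream limit* is $N\to\infty$, taken after $p\to\infty$. We study
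$$\mathcal E_{n,p,L}=\inf_{\hat{\mathbf j}}\ \mathbb E\min_{\pm}\frac1n\#\{i:\hat j_i\neq\pm j_i\},$$
where the infimum is over all functions of $\mathbf K_L$.

Put $y_i=\boldsymbol\mu^\top\mathbf x_i/\|\boldsymbol\mu\|$, which given $j_i$ is $\mathcal N(\sqrt\lambda j_i,1)$. Then
$$S:=\mathbf X^\top\mathbf X=yy^\top+A,$$
where $A$ is Wishart with $p-1$ degrees of freedom and independent of $(\mathbf j,y)$. The direction of $\boldsymbol\mu$ therefore plays no role.

We also allow *side information* $s=(s_i)$. This means that $s_i$ takes values in a fixed finite set and that the triples $(j_i,y_i,s_i)$ are i.i.d. and independent of $A$.

### 2.2. A circular version of the band

As in LCC, edge effects are removed by working on a circle. Here we do so in a way that preserves the law of the band away from one cut.

Place $T$ blocks of $b=\lfloor\delta p\rfloor$ indices on a circle, so that $n=Tb$. Fix a depth $\bar k$ with $(\bar k+1)\delta<1$ and $T>2\bar k+2$. An *arc* is a set of consecutive blocks. Let $I$ be an arc of $k$ blocks with neighbors $u$ and $v$; for $k=0$, these are any two consecutive blocks. Define
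$$A_{uv|I}=A_{uv}-A_{uI}A_I^{-1}A_{Iv},\qquad A_{u|I}=A_{uu|I},\qquad \Gamma(A)=A_{u|I}^{-1/2}A_{uv|I}A_{v|I}^{-1/2}.$$
Given the other blocks inside the arc $uIv$, the partial correlation $\Gamma(A)$ and the block $A_{uv}$ determine each other.

The *circular noise* is built as follows. Its diagonal blocks are independent Wishart matrices with $p-1$ degrees of freedom. For $0\leqslant k<\bar k$, its partial correlations are independent copies of
$$\Gamma^0=Z(\tilde Z^\top\tilde Z)^{-1/2},\tag{1}$$
where $\tilde Z$ is a $(p-1-kb)\times b$ standard Gaussian matrix and $Z$ is its top square block. We write $\mathcal D_k$ for the blocks of $S=yy^\top+A$ at circular distance at most $k$.

## 3. Main results

Throughout,
$$a(\kappa)=\frac1{1-\kappa},\qquad G(\kappa)=\frac{1+\lambda}{1+\lambda\kappa},\qquad \Psi(x)=\mathbb E\tanh(x+\sqrt x\,z),$$
where $z\sim\mathcal N(0,1)$, and $\mathcal Q(x)=\mathbb P(z>x)$.

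### 3.1. Large dimensional mutual information

Consider the scalar channel $\mathsf Y_h=\sqrt{h/(1+\lambda)}\,y_1+z$, and let $I_s(h)=I(y_1;\mathsf Y_h\mid s_1)$. For $\ell<1$ and $\omega\in L^2[0,\ell]$, let $h$ solve
$$h'=-2a\,\omega\,(h+G),\qquad h(\ell)=0.$$
Call $\omega$ *admissible* if $h\geqslant0$ on $[0,\ell]$, and set
$$\mathcal J_s(\omega)=I_s(h(0))+\frac12\int_0^\ell a\,(G-\omega)^2\,d\kappa .$$

**Theorem 3.1 (Mutual information).** *Under assumptions 2.1–2.2 with $\ell<1$, and for any side information $s$,*
$$\lim_{N\to\infty}\limsup_{p\to\infty}\Big|\frac1nI(y;\mathbf K_L\mid s)-\min_{\omega\ \mathrm{admissible}}\mathcal J_s(\omega)\Big|=0 .$$

*Proof.* See appendix B. □

The information $I(\mathbf j;\mathbf K_L)$ about the labels is the difference between the cases $s=\emptyset$ and $s=\mathbf j$.

**Proposition 3.2 (Explicit solution).** *Let $\ell<1$. Without side information, the minimizer is unique. For this minimizer put $r=h(0)/(1+\lambda+h(0))$, and let*
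$$\Theta=2\lambda^2\int_0^\ell\frac{(1+\lambda\kappa)^2}{1-\kappa}\,d\kappa .$$
*If $\Theta\leqslant1$, then $r=0$. If $\Theta>1$, then $r$ is the only number in $(0,1)$ with the following property. Setting*
$$P_0=1+\lambda(1-r)\big(1-\Psi(\lambda r)\big),\qquad B=\lambda(1-r)\Psi(\lambda r)P_0,$$
*there is $P_1\in(0,P_0)$ such that $x^2-x+B>0$ on $[P_1,P_0]$ and*
$$P_1+\frac B{P_1}=\frac{1+\lambda}{1+\lambda\ell},\qquad\int_{P_1}^{P_0}\frac{dx}{x^2-x+B}=\log\frac1{1-\ell}.\tag{2}$$
*Moreover, $r$ is continuous in $\ell$ and tends to $1$ as $\ell\to1$.*

*Proof.* See appendix C. □

For $\ell\geqslant1$ we set $r=1$.

### 3.2. The optimal classification error

**Theorem 3.3 (Bayes error).** *Under assumptions 2.1–2.2, for every $N$,*
$$\liminf_{p\to\infty}\mathcal E_{n,p,L}\geqslant\mathcal Q\big(\sqrt{\lambda r}\big).$$
*The bound is attained on long streams:*
$$\lim_{N\to\infty}\limsup_{p\to\infty}\mathcal E_{n,p,L}=\mathcal Q\big(\sqrt{\lambda r}\big).$$

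*Proof.* See appendix D. □

An oracle that knows $\boldsymbol\mu$ has error $\mathcal Q(\sqrt\lambda)$. So $r$ is exactly the fraction of the signal power that survives the memory constraint.

## 4. Memory against accuracy

LCC predict the error $\mathcal Q\big(\sqrt{\bar\zeta_0^+/(1-\bar\zeta_0^+)}\big)$ for the dominant eigenvector (their Theorem 3.3 and section 4.1, with the circulant mask). In the long-stream limit, the sum defining $\bar\zeta_0$ becomes an integral. Their prediction then reads $\mathcal Q(\sqrt{\lambda r_{\rm sp}})$, with
$$r_{\rm sp}=\frac{(1-D)_+}{1+\lambda D},\qquad D=\frac1{2\pi\ell}\int_{\mathbb R}\Big(\frac{\operatorname{sinc}x}{1+\lambda-\operatorname{sinc}x}\Big)^2dx,\qquad\operatorname{sinc}x=\frac{\sin x}x .$$

**Corollary 4.1.**

1. *The oracle error is attained in the long-stream limit if and only if $\ell\geqslant1$. In contrast, $r_{\rm sp}<1$ for every $\ell$.*
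2. *Let $\ell\to0$ with $2\ell\lambda^2\to\gamma>1$. Then $\lambda r$ tends to the positive root $x$ of $x=\gamma\Psi(x)$, whereas $\lambda r_{\rm sp}\to\gamma-1<x$.*

*Proof.* See appendix C. □

As a numerical illustration, take $\|\boldsymbol\mu\|=1$. For $L=0.7p$, one finds $r\approx0.50$ and $r_{\rm sp}\approx0.31$, that is, errors of about 24% and 29%. For $L=p$, the errors are about 16% and 25%.

## 5. Concluding remarks

Theorem 3.3 gives the benchmark for clustering a long two-class Gaussian stream from a sliding window of inner products. Three questions remain open here.

- The estimator of appendix D searches an exponentially long list. We do not know a polynomial-time estimator with the same error.
- At finite $N$, we prove only the lower bound.
- Mixtures of more classes, and other rules for choosing the stored points, are not covered.

## References

Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

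Barbier, J. and Macris, N. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields*, 174, 2019.

Barbier, J., Macris, N., Maillard, A., and Krzakala, F. The mutual information in random linear estimation beyond i.i.d. matrices. arXiv:1802.08963, 2018.

Barbier, J., Camilli, F., Mondelli, M., and Xu, Y. Information limits and Thouless-Anderson-Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993, 2024.

Behne, J. K. and Reeves, G. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. arXiv:2106.11950, 2021.

Brennan, M., Bresler, G., and Huang, B. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011, 2021.

Chen, Q., Skerk, R., Barbier, J., Camilli, F., Ma, J., and Zhang, H. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797, 2026.

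Deshpande, Y., Abbe, E., and Montanari, A. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 6, 2017.

Guionnet, A., Ko, J., Krzakala, F., and Zdeborová, L. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918, 2022.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.

Joe, H. Generating random correlation matrices based on partial correlations. *J. Multivariate Anal.*, 97, 2006.

Lebeau, H., Couillet, R., and Chatelain, F. A random matrix analysis of data stream clustering: coping with limited memory resources. *ICML*, PMLR 162, 2022.

Lesieur, T., De Bacco, C., Banks, J., Krzakala, F., Moore, C., and Zdeborová, L. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. *Allerton*, 2016.

Miolane, L. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.

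Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

Morf, M., Vieira, A., and Kailath, T. Covariance characterization by partial autocorrelation matrices. *Ann. Statist.*, 6, 1978.

Mourrat, J.-C. Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue*, 4, 2021.

Payaró, M. and Palomar, D. P. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 55, 2009.

## A. Toolbox

### A.1. Standard facts

- **I-MMSE** (Guo et al., 2005; Payaró & Palomar, 2009). Let $\mathbf C$ be the posterior covariance of a vector $\eta$, given $\sqrt\gamma\,\eta+z$ and any other data. The $\gamma$-derivative of the mutual information is $\frac12\mathbb E\operatorname{tr}\mathbf C$. The $\gamma$-derivative of $\mathbb E\operatorname{tr}\mathbf C$ is $-\mathbb E\|\mathbf C\|_F^2$.
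- **Nishimori identity.** The signal and independent posterior samples are exchangeable given the observations.
- **The function $\Psi$** (Deshpande et al., 2017). The minimal mean-square error for a uniform sign at signal-to-noise ratio $x$ is $1-\Psi(x)$. The function $\Psi$ is increasing and strictly concave, with $\Psi(0)=0$ and $\Psi'(0)=1$. Comparison with the best linear estimator gives $\Psi(x)>x/(1+x)$ for $x>0$.
- **Gaussian matrices** (Bai & Silverstein, 2010). For $d\leqslant d'$ proportional to $p$, the singular values of a $d'\times d$ standard Gaussian matrix lie within $\sqrt d+o(\sqrt p)$ of $\sqrt{d'}$ with high probability.

In appendices A and B, the constants $C,c$ and those in $O(\cdot)$ may depend on $\lambda$, on an upper bound for $h$, and on a bound below $1$ for $(\bar k+1)\delta$. They do not depend on $\delta$ or $T$ unless this is stated. The symbol $o(1)$ refers to $p\to\infty$ with the other parameters fixed. Matrix errors are measured in operator norm.

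### A.2. Band identities

**Lemma A.1.** *The law of the circular noise is invariant under rotations and reflections of the circle. If the circle is cut, the blocks that do not straddle the cut have the law of the corresponding blocks of a Wishart matrix with $p-1$ degrees of freedom.*

*Proof.* Consider first a Wishart matrix with at most $\bar k+1$ blocks. Change variables to its diagonal blocks and partial correlations. The change is triangular, with Jacobian $\prod(\det A_{u|I}\det A_{v|I})^{b/2}$. Since
$$\det A_{u|Iv}=\det A_{u|I}\,\det(\mathbf I-\Gamma\Gamma^\top),$$
and similarly for $v$, both the Jacobian and the Wishart density factorize. The new variables are therefore independent.

Each $\Gamma$ is the matrix of inner products of two independent Haar frames in dimension $p-1-kb$. This is the law (1). Its density is proportional to $\det(\mathbf I-\Gamma\Gamma^\top)^{\nu_k}$, where
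$$\nu_k=(p-(k+2)b-2)/2.$$
It is invariant under transposition and under left and right rotations, which gives the first claim.

For a longer line, add the blocks one at a time. In both models, the law of the new band entries given the past depends only on the previous $\bar k$ blocks. For the Wishart matrix, this follows from rotational invariance of the Gaussian vectors. The first part identifies the two transition laws. □

For an arc $J$, and for a block $u$ adjacent to an arc $I$, put
$$R_J=y_J^\top S_J^{-1}y_J,\qquad\xi_{u|I}=S_{u|I}^{-1/2}\big(y_u-S_{uI}S_I^{-1}y_I\big).$$
Then $R_{uI}=R_I+|\xi_{u|I}|^2$. If $J$ has $|J|$ indices, then $(1-R_J)^{-1}=1+y_J^\top A_J^{-1}y_J$, which has the law of $1+|y_J|^2/\chi^2_{p-|J|}$. Hence
$$R_J\to\kappa G(\kappa)\quad\text{when }|J|/p\to\kappa,\tag{3}$$
and $(1-R_J)^{-1}$ has bounded moments.

**Lemma A.2.** *Let $I$ have $k$ blocks and neighbors $u,v$. Put $\Gamma=\Gamma(S)$, $W=\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix}$, $\xi=(\xi_{u|I},\xi_{v|I})$ and $f=\xi/\sqrt{1-R_I}$.*

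1. *Up to a block-diagonal rotation determined by $\mathcal D_{k+1}$,*
$$(\xi_{u|Iv},\xi_{v|uI})=(\mathbf I-W^2)^{-1/2}(\mathbf I-W)\,\xi .$$
2. *Given $(y,s,\mathcal D_k)$, the $T$ matrices $\Gamma$ are independent. Each has the law of*
$$f_uf_v^\top+(\mathbf I-f_uf_u^\top)^{1/2}\,\Gamma^0\,(\mathbf I-f_vf_v^\top)^{1/2}.\tag{4}$$
*Its density relative to the law of $\Gamma^0$ is*
$$\frac{\big(1-f^\top(\mathbf I+W)^{-1}f\big)_+^{\nu_k}}{\big[(1-|f_u|^2)(1-|f_v|^2)\big]^{\nu_k+b/2}}.\tag{5}$$
3. *The density of $S_{uu}$ given $y$, relative to its law when $y=0$, is $(1-R_u)_+^{(p-b-2)/2}e^{|y_u|^2/2}$.*

*Proof.* After regression on $Iv$, the residual of $y_u$ is $S_{u|I}^{1/2}(\xi_{u|I}-\Gamma\xi_{v|I})$. Also $S_{u|Iv}=S_{u|I}^{1/2}(\mathbf I-\Gamma\Gamma^\top)S_{u|I}^{1/2}$. This gives 1.

Take the Schur complement of $I$ in $A=S-yy^\top$ on the arc $uIv$, and conjugate it by $\operatorname{diag}(S_{u|I},S_{v|I})^{-1/2}$. The result is $\mathbf I+W-ff^\top$. Thus (4) holds with $\Gamma^0$ equal to $\Gamma(A)$, up to rotations determined by $(y,\mathcal D_k)$. The affine change of variables (4) and the rank-one determinant formula give (5). The same formula, applied to the Wishart density, gives 3. □

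The three factors in (5) are powers of $(1-R_J)/(1-R_I)$ for $J=uIv,\ uI,\ Iv$. In particular, the logarithm of (5) is at most
$$-p\log\big[(1-R_{uI})(1-R_{Iv})\big].\tag{6}$$

## B. Proof of Theorem 3.1

### B.1. The equation and the interpolating model

We work on the circle. Put
$$\rho_k=\frac{1+\lambda}{(1+\lambda k\delta)(1+\lambda(k+1)\delta)}.$$
Let $\eta\in\mathbb R^{2n}$ stack the $T$ pairs $(\eta_u,\eta_v)=\sqrt{p/\rho_k}\,(\xi_{u|I},\xi_{v|I})$, as $I$ ranges over the arcs of $k$ blocks. Given $\mathcal D_k$, this vector is linear in $y$. By (3) and $|\xi_{u|I}|\leqslant1$, each of its $2T$ blocks satisfies $|\eta_i|^2/b\to1$ in every $L^q$.

Define
$$F_k(h)=\frac1nI\big(y;\ \mathcal D_k,\ \sqrt{h/2}\,\eta+z\ \big|\ s\big),$$
$$\mathcal H(\kappa,h,m)=\frac{a(\kappa)}2\Big[G(\kappa)^2-\big(G(\kappa)-(h+G(\kappa))m\big)^2\Big].$$
By I-MMSE, $F_k$ is concave and $0\leqslant2F_k'\leqslant1+o(1)$.

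**Proposition B.1.** *Fix $\bar h$. For small $\delta$, on $[0,\bar h]$,*
$$F_0=I_s+O(\sqrt\delta)+o(1),\qquad|F_{k+1}-F_k|\leqslant C\delta+o(1),$$
$$\int_0^{\bar h}\big|F_{k+1}(h)-F_k(h)-\delta\,\mathcal H\big(k\delta,h,2F_k'(h)\big)\big|\,dh\leqslant C\delta^{6/5}+o(1).$$

The proof occupies B.2–B.4, where $a$ and $G$ are evaluated at $k\delta$.

Let $\mathbf Z$ and $\boldsymbol\Pi$ be block diagonal over the $T$ pairs. On each pair they have the same form as $W$, with $\Gamma$ replaced by $Z/\sqrt b$ and by $\eta_u\eta_v^\top/b$ respectively. The $Z$'s are fresh standard Gaussian matrices. For $0\leqslant t\leqslant\delta$, set
$$W_t=\sqrt{at}\,\mathbf Z+atG\,\boldsymbol\Pi,\qquad M_t=\big(1+at(G-\tfrac12)\big)\mathbf I-W_t .$$
The interpolating experiment and its mutual information are
$$\mathcal O=\big(\mathcal D_k,\ W_t,\ \sqrt g\,M_t\eta+z,\ \sqrt\epsilon\,\eta+z'\big),\qquad\Phi(t,g,\epsilon)=\frac1{2n}I(y;\mathcal O\mid s).$$
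Thus $2\Phi(0,g,0)=F_k(2g)$.

### B.2. Information densities

Let $\mathcal O$ denote any of the experiments above, possibly with one more Gaussian observation of a block of $\eta$. With $\pi_s$ the law of $y$ given $s$, its information density is
$$\iota=-\log\int\frac{p(\mathcal O\mid y')}{p(\mathcal O\mid y)}\,\pi_s(dy').$$

**Lemma B.2.** *Fix all parameters except $p$.*

1. *$\iota/n$ is bounded in $L^2$.*
2. *Let $\mathcal G$ be a set determined by $(s,\mathcal O)$, with $\mathbb P(y\in\mathcal G)\to1$. Restricting the integral to $\mathcal G$ changes $\iota$ by $o(1)$ in probability.*
3. *$\mathbb E|\iota-\mathbb E\iota|=o(n)$.*

*Proof.* Constants in this proof may depend on $\delta$ and $T$.

1. We have $\mathbb Ee^{-\iota}\leqslant1$, which controls the lower tail. For the upper tail, write
$$\iota=\log\frac{p(\mathcal O\mid y)}{p(\mathcal O\mid y=0)}+\log\frac{p(\mathcal O\mid y=0)}{p(\mathcal O\mid s)}.$$
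The exponential of the second term has mean at most $1$. The positive part of the first term is $O(n)$ in $L^2$, by (6), Lemma A.2(3) and the Gaussian likelihoods.

2. The posterior mass of $\mathcal G$ has mean $\mathbb P(y\in\mathcal G)$, so it tends to $1$ in probability.

3. The experiment is a function of the pairs $(y_i,s_i)$ and of independent standard Gaussian variables. Define the distance between two outcomes as the Euclidean distance between their Gaussian variables, plus $n^{-1/2}$ times the number of pairs that differ. By the Efron–Stein and Gaussian Poincaré inequalities, the distance to a set has bounded variance. Hence two events whose probabilities are bounded below contain outcomes at distance $O(1)$.

Let $\mathcal G$ be the set of $y'$ with $\|y'\|_\infty\leqslant\log n$, $|y'|^2\leqslant Cn$ and all $R_J(y')\leqslant1-c$. With probability tending to one, the following hold:

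- $y\in\mathcal G$, and $\mathcal G$ has posterior mass at least $1/2$;
- the Gaussian vectors and matrices have norm at most $C\sqrt p$;
- the matrices $\tilde Z^\top\tilde Z/p$ and $A_J/p$ have their spectra in $[c,C]$.

Take two such outcomes at distance $O(1)$. Their signals $y$ differ by $O(n^{1/4}\log n)$. The data are obtained by finitely many sums, products, inverses and square roots of well-conditioned matrices. So the blocks of $S/p$ and $W_t$ differ by $o(1)$, and the observed vectors differ by $o(\sqrt n)$.

Drop from the log-likelihood the terms that do not depend on $y'$. By Lemma A.2, what remains changes by $o(n)$ between the two outcomes, uniformly over $y'\in\mathcal G$. This stays true if $y'$ is also moved by $o(\sqrt n)$.

The two priors differ in $O(\sqrt n)$ coordinates. Redraw these coordinates from the second prior, keeping only draws in a fixed bounded interval. This costs a factor $e^{-O(\sqrt n)}$ and moves $y'$ by $o(\sqrt n)$. The second integral is therefore at least $e^{-o(n)}$ times the first. By symmetry, the two values of $\iota$ differ by $o(n)$.

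It follows that any two fixed quantiles of $\iota$ differ by $o(n)$. Together with 1, this proves 3. □

Parts 1 and 2 give a comparison principle. Suppose two coupled experiments have, with high probability, log-likelihood ratios within $\alpha n$ of each other on such a set $\mathcal G$. Then their mutual informations differ by at most $\alpha n+o(n)$.

For $k=0$, take $\mathcal G=\{y':|y'_u|^2/b=1+\lambda+o(1)\text{ for all }u\}$. Since $S_{uu}/p=\mathbf I+O(\sqrt\delta)$, the log-likelihood in Lemma A.2(3) is $O(b\sqrt\delta)$ on $\mathcal G$. Moreover, $\eta$ consists of two copies of $(\mathbf I+O(\sqrt\delta))\,y/\sqrt{1+\lambda}$. The comparison principle gives the first claim of Proposition B.1.

### B.3. One more diagonal

**Lemma B.3.** $F_{k+1}(2g)=2\Phi(\delta,g,0)+O(\delta^{6/5})+o(1)$.

*Proof.* Condition on $(s,\mathcal D_k)$ and call $\pi$ the resulting law of $y$. Let $W$ now denote the block-diagonal matrix formed by the $T$ matrices of Lemma A.2. By part 1 of that lemma, the experiment defining $F_{k+1}(2g)$ amounts to observing $W$ and $\sqrt g\,M_*\eta+z$, where
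$$M_*=\sqrt{\rho_k/\rho_{k+1}}\,(\mathbf I-W^2)^{-1/2}(\mathbf I-W).$$

Couple the two experiments through (1) and (4), using the same $Z$ and $z$. Let $\mathbf E$ be formed like $W$ from the blocks $\Gamma^0-\sqrt{a\delta/b}\,Z$. With high probability, $\|\mathbf Z\|\leqslant3$ and $\|\mathbf E\|\leqslant C\delta$. By (3),
$$f=\sqrt{aG/p}\,\big(1+O(\delta)\big)\eta,\qquad\sqrt{\rho_k/\rho_{k+1}}=1+a\delta(G-1)+O(\delta^2).$$
Hence, up to errors $O(\delta^{3/2})$,
$$W=W_\delta+\mathbf E,\qquad W^2=a\delta\,\mathbf Z^2,\qquad M_*=M_\delta-\mathbf E+\tfrac{a\delta}2(\mathbf Z^2-\mathbf I).\tag{7}$$

Restrict $\pi$ to the set $\mathcal G$ on which every $R_J(y')$, for $J$ of at most $k+1$ blocks, is within $p^{-1/3}$ of its limit (3). Write $\eta'$ for the vector associated with a candidate $y'$, and $d=\eta'-\eta$.

Expanding (5) on $\mathcal G$, the log-likelihood of $W$ is a constant plus
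$$\tfrac G2\,\eta'^\top(W-W^2)\eta'+O(\delta^{3/2}n)+o(n).$$
The log-likelihood of $W_\delta$ is a constant plus $\frac G2\eta'^\top W_\delta\eta'+o(n)$. The vector observations contribute $\sqrt g\,z^\top Md-\frac g2|Md|^2$, with $M=M_*$ or $M=M_\delta$.

By (7), the two log-likelihood ratios differ by $O(\delta^{3/2}n)+o(n)$ plus a bounded combination of the forms
$$w_1^\top\mathbf Ew_2,\qquad\delta\,w_1^\top(\mathbf Z^2-\mathbf I)w_2,\qquad w_1,w_2\in\{\eta,\eta',z\}.\tag{8}$$
These forms may be of order $\delta n$ in the worst case. We show that the candidates for which they are large have negligible weight.

Fix $y'\in\mathcal G$ and work on the event where the norm bounds hold. The blocks of $\mathbf E$ are independent and invariant under left and right rotations. Concentration on the sphere and chi-square tail bounds show that each form in (8) exceeds $\delta^{6/5}n$ in absolute value with probability at most $Ce^{-c\delta^{2/5}n}$.

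Let $\pi_0$ be the probability measure on $\mathcal G$ proportional to $e^{\sqrt gz^\top d-g|d|^2/2}\pi(dy')$. It does not depend on $(\mathbf Z,\mathbf E)$. By Markov's inequality, with high probability the exceptional candidates have $\pi_0$-mass at most $e^{-c\delta^{2/5}n/2}$.

Both restricted posteriors have density at most $e^{C\sqrt\delta n}$ relative to $\pi_0$. For small $\delta$, they therefore give the exceptional candidates vanishing mass. On the remaining candidates, the log-likelihood ratios differ by $O(\delta^{6/5}n)+o(n)$. The comparison principle concludes. □

### B.4. The derivative of the interpolation

Write $\langle\cdot\rangle$ for the posterior average given $(s,\mathcal O)$, and $\eta^1,\eta^2$ for independent posterior samples. Put $e=\langle\eta^1\rangle-\eta$. By Lemma A.1, the quantity
$$m=\mathbb E|e_i|^2/b$$
is the same for all $2T$ blocks. Let $q=1-m$.

**Lemma B.4.** *On average over $\epsilon\in[0,\delta^2]$, we have $\eta_i^{1\top}\eta_i^2/b-q\to0$ in $L^1$, for each block $i$.*

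*Proof.* Let $\mathbf C$ be the posterior covariance of $\eta$. By I-MMSE, $\int\mathbb E\|\mathbf C\|_F^2\,d\epsilon=O(n)$. The posterior variance of $\eta_i^{1\top}\eta_i^2$ equals
$$\operatorname{tr}\mathbf C_{ii}^2+2\langle\eta^1_i\rangle^\top\mathbf C_{ii}\langle\eta^1_i\rangle,$$
which is therefore $o(b^2)$ on average. Its posterior mean is $\langle|\eta_i^1|^2\rangle-\operatorname{tr}\mathbf C_{ii}$. It remains to show that $V=\operatorname{tr}\mathbf C_{ii}/b$ concentrates around its mean $m$.

Fix $\tau>0$. Let $\frac{\tau b}2V_0$ be the mutual information between $\eta_i$ and a new observation $\sqrt\tau\eta_i+z''$, computed under the posterior given $(s,\mathcal O)$. I-MMSE gives
$$V_0\leqslant V,\qquad\mathbb EV_0\geqslant m(\epsilon+\tau).$$
Moreover, $\frac{\tau b}2V_0$ is the conditional expectation of a difference of two information densities. By Lemma B.2, $\mathbb E|V_0-\mathbb EV_0|\to0$. Hence
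$$\mathbb E|V-m(\epsilon)|\leqslant2\big(m(\epsilon)-m(\epsilon+\tau)\big)+o(1).$$
Integrate in $\epsilon$, let $p\to\infty$, and then let $\tau\to0$. □

By the Nishimori identity, the same holds for $\eta_i^\top\eta_i^1/b$. These overlaps are bounded for fixed $\delta$, so the convergence holds in every $L^q$. In the rest of B.4, the $o(1)$ terms are understood on average over $\epsilon$.

**Lemma B.5.** $2\,\partial_t\Phi=\mathcal H(k\delta,2g,m)+O(\sqrt\delta)+o(1)$.

*Proof.* Put $\beta=G\sqrt{at/b}$, $d=\eta^1-\eta$, and $\Delta=\eta^1_u\eta_v^{1\top}-\eta_u\eta_v^\top$ for each pair. The part of the log-likelihood ratio that depends on $t$ is
$$\mathcal L=\sum_{\rm pairs}\Big(\beta\operatorname{tr}Z^\top\Delta-\tfrac{\beta^2}2\|\Delta\|_F^2\Big)+\sqrt g\,z^\top M_td-\tfrac g2|M_td|^2 ,$$
and $2n\,\partial_t\Phi=-\mathbb E\langle\partial_t\mathcal L\rangle$.

The matrix $\beta\eta_u\eta_v^\top+Z$ is observed. The Nishimori identity therefore gives
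$$\mathbb E\langle\operatorname{tr}Z^\top\Delta\rangle=\tfrac\beta2\,\mathbb E\langle\|\Delta\|_F^2\rangle.$$
By Lemma B.4, $\mathbb E\langle\|\Delta\|_F^2\rangle=2b^2(1-q^2+o(1))$. For the last two terms of $\mathcal L$, we integrate by parts in $z$. With the notation $[w_1,w_2]=\mathbb E\,w_1^\top w_2/(2n)$, the result is
$$\partial_t\Phi=\tfrac{aG^2}4(1-q^2)+g\,[e,M_t\dot M_te]+o(1),\tag{9}$$
where
$$M_t\dot M_t=a(G-\tfrac12)\mathbf I-aG\,\boldsymbol\Pi-\tfrac12\sqrt{a/t}\,\mathbf Z+\tfrac a2\mathbf Z^2+O(\sqrt t).$$

We have $[e,e]=m$. Lemma B.4 gives $[e,\boldsymbol\Pi e]=m^2+o(1)$ and $[\eta,\boldsymbol\Pi e]=-m+o(1)$.

The two terms containing $\mathbf Z$ are computed by Stein's lemma. For each pair,
$$\nabla_Z\mathcal L=\sqrt{at/b}\,\Big(G\Delta+2g\,d_ud_v^\top-\sqrt g\,(z_ud_v^\top+d_uz_v^\top)+\mathrm{rem}\Big),\tag{10}$$
where the remainder has Frobenius norm $O(b\sqrt t)$ in every $L^q$.

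*The term $\mathbf Z^2$.* Apply Stein's lemma to one factor $Z$ in $\mathbb E|Ze_v|^2$. Differentiating the other factor gives $b\,\mathbb E|e_v|^2$. Differentiating $e_v$ gives posterior averages bounded by $\|Z\|\,|e_v|\,|d_v|\,\|\nabla_Z\mathcal L\|_F$, with $d_v$ taken from either sample. These are $O(b^2\sqrt t)$. Hence
$$[e,\mathbf Z^2e]=m+O(\sqrt t).$$

*The term $\mathbf Z$.* Stein's lemma gives
$$\mathbb E\,\eta_u^\top Ze_v=\mathbb E\big\langle\eta_u^\top\,\nabla_Z\mathcal L(\eta^1)\,(\eta_v^1-\eta_v^2)\big\rangle .$$
We insert (10) and use Lemma B.4.

- The term $G\Delta$ contributes $Gqm\,b^2$.
- The term $2g\,d_ud_v^\top$ contributes $-2gm^2b^2$.
- The term $z_ud_v^\top$ contributes $o(b^2)$, because $\eta_u^\top z_u/b\to0$.
- The term $d_uz_v^\top$ contributes $o(b^2)$, because $\eta_u^\top d_u/b$ concentrates and $\langle z_v^\top(\eta_v^1-\eta_v^2)\rangle=0$.

Therefore
$$[\eta,\mathbf Ze]=\sqrt{at}\,\big(Gqm-2gm^2+O(\sqrt t)+o(1)\big).$$
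Since $W_t$ is observed and $e$ has conditional mean zero, $[e,W_te]=-[\eta,W_te]$. Substituting the values found above,
$$[e,\mathbf Ze]=\sqrt{at}\,\big(2gm^2+O(\sqrt t)+o(1)\big).$$

The factor $t^{-1/2}$ thus cancels, and (9) becomes
$$\partial_t\Phi=a\Big(\tfrac{G^2}4(2m-m^2)+gG(m-m^2)-g^2m^2\Big)+O(\sqrt\delta)+o(1).$$
The main term is $\frac12\mathcal H(k\delta,2g,m)$. □

*End of the proof of Proposition B.1.* The function $\Phi$ is Lipschitz in $\epsilon$. By Lemma B.5, for $\epsilon\leqslant\delta^2$ the concave function $h\mapsto2\Phi(t,h/2,\epsilon)$ is within $C\delta+o(1)$ of $F_k$. With Lemma B.3, this gives the second claim.

By I-MMSE, the derivative of this function is $m/2+O(\sqrt\delta)$. Two concave Lipschitz functions at uniform distance $C\delta$ have derivatives at $L^1$ distance $O(\sqrt\delta)$: compare each derivative with the difference quotient of step $\sqrt\delta$. Hence
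$$\int_0^{\bar h}|m-2F_k'|\,dh\leqslant C\sqrt\delta+o(1).$$
Integrate Lemma B.5 over $t\in[0,\delta]$, average over $\epsilon$, and apply Lemma B.3. This gives the third claim. □

### B.5. Solving the equation

Take any sequence $\delta\to0$ with $\bar k\delta\to\ell$, any admissible values of $T$, and $p\to\infty$ fast enough. Interpolate $F_k$ linearly in $\kappa=k\delta$. By Proposition B.1, a subsequence converges locally uniformly to a function $F$ on $[0,\ell]\times[0,\infty)$.

The limit is locally Lipschitz and concave in $h$, and $m:=2\partial_hF$ lies in $[0,1]$. Derivatives of concave functions converge almost everywhere, so
$$\partial_\kappa F=\mathcal H(\kappa,h,m)\ \text{ a.e.},\qquad F(0,\cdot)=I_s .$$

**Lemma B.6.** *$F(\ell,0)=\min\mathcal J_s$, and the minimum is attained.*

*Proof.* Define
$$F^\tau(\kappa,h)=\frac1\tau\int_0^\tau F(\kappa,h+x)\,dx,\qquad m^\tau=2\partial_hF^\tau,\qquad\varrho=\mathcal H(\kappa,h,m^\tau)-\partial_\kappa F^\tau .$$
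The function $m^\tau$ is locally Lipschitz and nonincreasing in $h$. The function $\partial_\kappa F^\tau$ is locally Lipschitz in $h$. So the chain rule applies to $F^\tau$ along absolutely continuous paths.

Since $\mathcal H$ is concave in $m$, we have $\varrho\geqslant-C\tau$. We also have $\varrho\leqslant C\tau+C\big(m(\kappa,h)-m(\kappa,h+\tau)\big)$. Hence $\int_0^{\bar h}|\varrho|\,dh\leqslant C\tau$.

Along a nonnegative path with $h'=-2a\omega(h+G)$, completing the square gives
$$\frac d{d\kappa}F^\tau(\kappa,h(\kappa))=\frac a2(G-\omega)^2-\frac a2\big(G-\omega-(h+G)m^\tau\big)^2-\varrho .\tag{11}$$
Integrating and letting $\tau\to0$ shows that $F(\ell,0)\leqslant\mathcal J_s(\omega)$ for every admissible $\omega$.

For the converse, choose $\omega=G-(h+G)m^\tau$ and solve backward from $h(\ell)=x\in[0,\sqrt\tau]$. The backward velocity is
$$2aG(h+G)-2a(h+G)^2m^\tau.$$
It is nonnegative at $h=0$ and bounded above by an affine function of $h$. The paths therefore remain in a fixed interval $[0,\bar h]$.

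The $h$-derivative of this velocity is at least $-C$, because $m^\tau$ is bounded and nonincreasing. So paths started from $x$ and $x'$ remain at least $c|x-x'|$ apart. Averaging over $x$, some path satisfies $\int|\varrho|\,d\kappa\leqslant C\sqrt\tau$. Along it, the second term of (11) vanishes.

Let $\tau\to0$. Along a subsequence, these bounded controls converge weakly to an admissible $\omega$, and the paths converge uniformly. Lower semicontinuity gives $\mathcal J_s(\omega)\leqslant F(\ell,0)$. □

Since the sequences were arbitrary, $\limsup_p|F_{\bar k}(0)-\min\mathcal J_s|$ tends to $0$ as $\delta\to0$ and $\bar k\delta\to\ell$, uniformly in $T$.

### B.6. From the circle to the stream

Cut the circle, and add back the at most $\bar k^2$ straddling blocks in order of increasing distance. Given $y$ and the blocks already present, each one has the density (5). By (6), it adds at most $Cp$ to the mutual information. By Lemma A.1, the circle and the block band of a stream of $T$ blocks thus have informations per sample within $C\bar k^2p/n$. For fixed $\delta$, this vanishes as $N\to\infty$.

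Finally, $\mathbf K_L$ lies between two block bands whose depths are $\ell/\delta+O(1)$ and whose lengths are $n+O(b)$. Mutual information is monotone in the observed entries. Letting $p\to\infty$, then $N\to\infty$, then $\delta\to0$ proves Theorem 3.1. □

## C. Proofs of Proposition 3.2 and Corollary 4.1

We drop the index $s$ and write $h_0=h(0)$ and $r=h_0/(1+\lambda+h_0)$. For $h_0>0$, the observation $\mathsf Y_{h_0}$ is proportional to $\sqrt\lambda j+\mathcal N(0,1/r)$. Conditioning on $j$ gives
$$\mathsf m(h_0):=2I'(h_0)=\frac{1-r+\lambda(1-r)^2\big(1-\Psi(\lambda r)\big)}{1+\lambda}.\tag{12}$$
We shall use the identity $G'=-aG(G-1)$.

### C.1. A one-parameter family

Put $\Omega(\kappa)=\int_0^\kappa2a\omega$. Solving the equation for $h$ gives
$$h_0=\int_0^\ell G\,(e^\Omega)'=G(\ell)e^{\Omega(\ell)}-G(0)-\int_0^\ell G'e^\Omega.\tag{13}$$
Since $G'<0$, this is convex in $\omega$. So for $m_0\in(0,1]$, the functional
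$$\tfrac{m_0}2h_0+\tfrac12\int_0^\ell a(G-\omega)^2\tag{14}$$
is strictly convex on $L^2$. With $m=m_0e^\Omega$, its critical point equations are
$$m'=2a\omega m,\qquad\omega'=G'(1-m),\qquad\omega(\ell)=G(\ell)\big(1-m(\ell)\big).\tag{15}$$

For $\sigma\in[0,1)$, let $(m_\sigma,\omega_\sigma)$ be the backward solution with $m(\ell)=1-\sigma$. It satisfies $0<m_\sigma\leqslant1$ and $\omega_\sigma\geqslant0$, so $\omega_\sigma$ is admissible.

In backward time, the system for $(1-m,\omega)$ is cooperative. Therefore $\omega_\sigma$, $h_0$ and $r$ increase strictly with $\sigma$, while $m_\sigma(0)$ decreases continuously from $1$ to $0$.

Let $\omega^*$ minimize $\mathcal J$, and take $m_0=\mathsf m(h_0^*)$. By concavity of $I$, the functional (14) plus a constant dominates $\mathcal J$, with equality at $\omega^*$. The unique minimizer of (14) is the admissible control $\omega_\sigma$ with $m_\sigma(0)=m_0$. Hence $\omega^*=\omega_\sigma$ for some $\sigma$ satisfying
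$$m_\sigma(0)=\mathsf m(h_0).\tag{16}$$
Also, since $\omega_\sigma$ is critical for (14) with $m_0=m_\sigma(0)$,
$$\frac d{d\sigma}\mathcal J(\omega_\sigma)=\tfrac12\big(\mathsf m(h_0)-m_\sigma(0)\big)\frac{dh_0}{d\sigma}.\tag{17}$$

### C.2. A first integral

Along (15), put $P=G-\omega$. Then $P=(h+G)m$, because both sides have derivative $G'm$ and agree at $\ell$. Differentiation shows that
$$B=G(G-1)m-P(P-1)$$
is constant. Consequently
$$P'=-a\,(P^2-P+B),\qquad B=P(\ell)\big(G(\ell)-P(\ell)\big).\tag{18}$$

Define $q$ by $P(0)=1+\lambda(1-r)(1-q)$. Since $P(0)=(1+\lambda)m(0)/(1-r)$, we obtain
$$B=\lambda(1-r)\,q\,P(0)=\lambda(1+\lambda)\,q\,m(0),$$
and, by (12),
$$\mathsf m(h_0)-m(0)=\frac{\lambda(1-r)^2}{1+\lambda}\big(q-\Psi(\lambda r)\big).\tag{19}$$

For $\sigma>0$, we have $B>0$ and $q>0$. Condition (16) then reads $q=\Psi(\lambda r)$, and integrating (18) gives (2) with $P_1=P(\ell)$.

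Conversely, start from a solution of (2). Define $P$ by (18) with $P(0)=P_0$, and set
$$\omega=G-P,\qquad m=\frac{P^2-P+B}{G(G-1)}.$$
These satisfy (15) with $m(\ell)=P_1/G(\ell)\in(0,1)$. They have the same value of $r$, and they satisfy (16).

### C.3. Uniqueness

The function $V=-(h+G)/G'$ satisfies
$$V'=1+\frac{2aB}{G'm},\qquad V(0)=\frac1{\lambda(1-r)},\qquad V(\ell)=\frac1\lambda+\ell.$$
Integrating, and using $B=\lambda(1+\lambda)q\,m(0)$, gives
$$\frac r{1-r}=2\lambda q\int_0^\ell\frac{(1+\lambda\kappa)^2}{1-\kappa}\,e^{-\Omega}\,d\kappa .$$
For $\sigma>0$, this can be rewritten as
$$\frac{\Psi(\lambda r)}q=\frac{\Psi(\lambda r)}{\lambda r}\,(1-r)\cdot2\lambda^2\int_0^\ell\frac{(1+\lambda\kappa)^2}{1-\kappa}\,e^{-\Omega}\,d\kappa .\tag{20}$$
The right side decreases strictly in $\sigma$, by concavity of $\Psi$. It tends to $\Theta$ as $\sigma\to0$.

If $\Theta\leqslant1$, only $\sigma=0$ satisfies (16), so $r=0$. If $\Theta>1$, then (17) and (19) show that $\sigma=0$ is not a minimizer. The minimizer is then the unique $\sigma>0$ at which (20) equals $1$.

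The right side of (20) is jointly continuous in $(\sigma,\ell)$ and strictly monotone in $\sigma$. Hence $r$ is continuous in $\ell$.

By (13),
$$G(\ell)\big(e^{\Omega(\ell)}-1\big)\leqslant h_0.\tag{21}$$
In particular, $e^{-\Omega}\geqslant1/(1+h_0)\geqslant(1-r)/(1+\lambda)$. Equation (20) then yields
$$(1-r)^2\leqslant\frac{\lambda(1+\lambda)}{\Psi(\lambda)\,\Theta}.$$
The right side tends to $0$ as $\ell\to1$. This proves Proposition 3.2. □

*Proof of Corollary 4.1.* The first claim follows from Theorem 3.3, because $r<1$ for $\ell<1$ and $D>0$ for every $\ell$.

For the second, $\Theta\to\gamma$, and (20) gives $\lambda r/(1-r)\leqslant\Theta$. So $r\to0$ and $h_0$ stays bounded. Since $G(\ell)\to\infty$, (21) gives $\Omega\to0$ uniformly. Then (20) gives $\Psi(\lambda r)/(\lambda r)\to1/\gamma$.

Finally, $D\to1/\gamma$, so $\lambda r_{\rm sp}\to\gamma-1$. The inequality $x>\gamma-1$ follows from $\Psi(x)>x/(1+x)$. □

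## D. Proof of Theorem 3.3

Assume $\ell<1$ until D.4. Let $h_*$ be the value of $h(0)$ at the minimizer of Proposition 3.2, and put $\mathsf Y=\mathsf Y_{h_*}$.

### D.1. The law of the posterior marginals

Fix a finite-valued quantizer $[\cdot]$ with $\mathbb E(y_1-[y_1])^2\leqslant\tau^2$, and put $w_i=(j_i,[y_i])$. Let $s^\epsilon$ reveal each $w_i$ independently with probability $\epsilon$. Write $\langle\cdot\rangle_\epsilon$ for the posterior average given $(\mathbf K_L,s^\epsilon)$.

**Proposition D.1.** *Let $i$ be a uniformly random index. As $p\to\infty$, then $N\to\infty$, then $\epsilon\to0$, the vector $\langle w_i\rangle_\epsilon$ converges in law to $\mathbb E[w_1\mid\mathsf Y]$.*

*Proof.* Let $f$ take values in $[0,1]$, and let $|\beta|<1$. Let $c_i$ be independent signs with conditional mean $\beta f(w_i)$. Let $c^\epsilon$ reveal each $c_i$ independently with probability $\epsilon$. With $\Upsilon(x)=\sum_{k\geqslant1}\frac{x^{2k}}{2k(2k-1)}$, put
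$$\gamma_\epsilon=\mathbb E\big[\Upsilon(\beta f(w_i))-\Upsilon(\beta\langle f(w_i)\rangle_\epsilon)\big]=\frac1n\sum_{i'} I(w_{i'};c_{i'}\mid\mathbf K_L,s^\epsilon).$$
Let $\gamma(h)=I(w_1;c_1\mid\mathsf Y_h)$ be the scalar analogue.

Expand $I(w;c^\epsilon\mid\mathbf K_L,s^\epsilon)$ by the chain rule. Dropping the earlier signs $c_{i'}$ from the conditioning increases each term. Replacing them by the corresponding $w_{i'}$ decreases it. Hence
$$\epsilon\,\gamma_{2\epsilon}\leqslant\frac1nI(w;c^\epsilon\mid\mathbf K_L,s^\epsilon)\leqslant\epsilon\,\gamma_\epsilon .\tag{22}$$

The chain rule also gives
$$I(w;c^\epsilon\mid\mathbf K_L,s^\epsilon)=I(y;\mathbf K_L\mid s^\epsilon,c^\epsilon)-I(y;\mathbf K_L\mid s^\epsilon)+I(w;c^\epsilon\mid s^\epsilon),$$
and the same identity holds for the scalar channel. By Theorem 3.1, the middle term of (22) therefore converges, as $p\to\infty$ and then $N\to\infty$, to
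$$\min_\omega\big[\mathcal J_{s^\epsilon}(\omega)+\epsilon(1-\epsilon)\gamma(h(0))\big]-\min_\omega\mathcal J_{s^\epsilon}(\omega).$$
This difference lies between the values of $\epsilon(1-\epsilon)\gamma(h(0))$ at the two minimizers.

These minimizers are bounded in $L^2$. By (13), $h(0)$ is weakly continuous in $\omega$. As $\epsilon\to0$, both functionals converge to $\mathcal J_\emptyset$ uniformly on bounded sets. So every weak limit of minimizers is the unique minimizer of $\mathcal J_\emptyset$, and both values of $h(0)$ tend to $h_*$.

The two sides of (22) now show that $\gamma_\epsilon\to\gamma(h_*)$. This holds for every $\beta$, so it identifies all even moments of any limit law of $\langle f(w_i)\rangle_\epsilon$. These moments determine a law on $[0,1]$. Apply this to affine functions $f$ and use the Cramér–Wold theorem. □

### D.2. The lower bound

By Proposition D.1, the Bayes error per label given $(\mathbf K_L,s^\epsilon)$ satisfies
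$$\tfrac12\big(1-\mathbb E|\langle j_i\rangle_\epsilon|\big)\to\tfrac12\big(1-\mathbb E\big|\mathbb E[j_1\mid\mathsf Y]\big|\big)=\mathcal Q(\sqrt{\lambda r}).$$

Take any estimator for streams of length $n$. Apply it to each of the $R$ consecutive windows of a stream of length $Rn$. In each window, choose the overall sign by majority on the revealed labels. By the law of large numbers, this costs only $o(n)$ errors more than the best sign.

So $\liminf_p\mathcal E_{n,p,L}$ is at least the lower limit of the Bayes error with side information at length $Rn$. Let $R\to\infty$ and then $\epsilon\to0$. □

### D.3. The upper bound

There is nothing to prove if $r=0$, so assume $r>0$. We must construct an estimator that uses no side information.

Let $\mathsf M=\mathbb E(y_1-\mathbb E[y_1\mid\mathsf Y])^2$, and let $\alpha$ be the inverse of a large integer. We write $o_*(1)$ for a quantity that vanishes as $p\to\infty$, then $N\to\infty$, then $\epsilon\to0$, then $\tau,\alpha\to0$.

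**Step 1: a list of candidates.** Hold out one sample in every $1/\alpha$. The retained samples form a stream whose band of width $(1-\alpha)L-O(1)$ is observed.

For this stream, compute the posterior mean of $[y]$ for every possible value of $s^\epsilon$ with at most $2\epsilon n$ revealed entries. Set the held-out coordinates to zero. This gives a list of vectors with entries bounded by a constant depending on $\tau$. The list depends only on the retained samples. It has at most $e^{\theta n}$ elements, where $\theta\to0$ as $\epsilon\to0$.

With high probability, the list contains the vector corresponding to the true $s^\epsilon$. By Proposition D.1 and the continuity of $r$ in $\ell$,
$$\mathbb E\min_{\mathbf v\in\text{list}}|\mathbf v-y|^2\leqslant n\big(\mathsf M+o_*(1)\big).$$

**Step 2: selection.** Divide time into spans of length $\lfloor L/4\rfloor$. On the last incomplete span, which is a fraction $O(1/N)$ of the stream, set all candidates to zero. In span $l$, let $U_l$ be the retained samples, and split the held-out samples evenly into $V_l$ and $V_l'$. All inner products within one span, or between two consecutive spans, are observed.

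For a candidate $\mathbf v$, put
$$\mathbf u_l=\frac1{|U_l|}\sum_{i\in U_l}v_i\mathbf x_i,\qquad t_l=\frac1{|U_l|}\sum_{i\in U_l}v_iy_i=\frac{\boldsymbol\mu^\top\mathbf u_l}{\sqrt\lambda}.$$
With high probability, $|\mathbf u_l|$ is bounded uniformly over candidates and spans, by a constant independent of $\epsilon$ and $N$. The squared error with the best sign in each span is
$$\mathcal R(\mathbf v)=|y|^2+|\mathbf v|^2-2\sum_l|U_l|\,|t_l| .$$

Given the retained samples, the observable statistic
$$\frac1{|V_l|}\sum_{i\in V_l}(\mathbf x_i^\top\mathbf u_l)^2-|\mathbf u_l|^2$$
has mean $\lambda t_l^2$. Clipping it and taking a square root gives a bounded estimate of $|t_l|$. By Bernstein's inequality, this estimate is accurate to within $\tau$, except with probability $e^{-cp}$. The failures are independent across spans.

Consequently $\mathcal R(\mathbf v)-|y|^2$ is estimated to within $3\tau n$, except with probability $e^{-c'n}$. Here $c'>0$ depends on $\tau$ and $\alpha$, but not on $\epsilon$ or $N$. For small $\epsilon$ we have $\theta<c'$, so a union bound covers the whole list. The candidate $\mathbf v$ with the smallest estimate satisfies
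$$\mathbb E\,\mathcal R(\mathbf v)\leqslant n\big(\mathsf M+o_*(1)\big).$$

**Step 3: aligning the signs.** Put
$$\hat\Sigma_l=\frac1{|V_l'|}\sum_{i\in V_l'}\mathbf x_i\mathbf x_i^\top.$$
These matrices are independent of each other and of the selected vectors $\mathbf u_l$. They have mean $\Sigma=\mathbf I+\boldsymbol\mu\boldsymbol\mu^\top$, and their norms are bounded in probability.

For $l\leqslant l'$, the quantity
$$\mathbf u_l^\top(\hat\Sigma_l-\mathbf I)\,\hat\Sigma_{l+1}\cdots\hat\Sigma_{l'}\,\mathbf u_{l'}$$
can be computed from $\mathbf K_L$. Replace the factors by $\Sigma$ one at a time. Each replacement has conditional mean zero and conditional variance of order $1/p$. So the quantity equals $\lambda(1+\lambda)^{l'-l}\,t_lt_{l'}+o(1)$ in probability.

The number of spans stays bounded as $p\to\infty$, so all the products $t_lt_{l'}$ are estimated consistently. Choose signs $\varsigma_l$ that maximize the resulting estimate of $(\sum_l\varsigma_l|U_l|t_l)^2$, and multiply $\mathbf v$ by $\varsigma_l$ on span $l$. The new vector is a function of $\mathbf K_L$ alone, and
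$$\mathbb E\min_\pm|\mathbf v\mp y|^2\leqslant n\big(\mathsf M+o_*(1)\big).$$
Our estimator is $\hat j_i=\operatorname{sign}v_i$.

**Step 4: its error.** For the analysis only, draw $s^\epsilon$ on the whole stream. Let $\tilde{\mathbf v}=\pm\mathbf v$, where the sign is that of $\sum v_i[y_i]$ over the revealed indices. By the law of large numbers,
$$\mathbb E|\tilde{\mathbf v}-[y]|^2\leqslant n\big(\mathsf M+o_*(1)\big).$$

The vector $\tilde{\mathbf v}$ is a function of $(\mathbf K_L,s^\epsilon)$. By Proposition D.1, the minimal mean-square error for $[y]$ among such functions is $n(\mathsf M+o_*(1))$. The Pythagorean identity gives
$$\mathbb E\big|\tilde{\mathbf v}-\langle[y]\rangle_\epsilon\big|^2=n\,o_*(1).$$
Hence, for a random index $i$, the pair $(\langle j_i\rangle_\epsilon,\tilde v_i)$ converges in law to $(\mathbb E[j_1\mid\mathsf Y],\mathbb E[y_1\mid\mathsf Y])$.

Since $r>0$, both limiting coordinates have the sign of $\mathsf Y$ and are almost surely nonzero. Therefore
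$$\mathbb P(\operatorname{sign}\tilde v_i\neq j_i)=\tfrac12\big(1-\mathbb E[\operatorname{sign}(\tilde v_i)\langle j_i\rangle_\epsilon]\big)\to\mathcal Q(\sqrt{\lambda r}).$$
Together with D.2, this proves the theorem for $\ell<1$.

### D.4. The case $\ell\geqslant1$

Given $y$, the labels are independent of each other and of $\mathbf K_L$, with Bayes error $\mathcal Q(\sqrt\lambda)$ on average. For any estimator, the number of errors concentrates conditionally on $(y,\mathbf K_L)$, so the choice of overall sign does not help. This gives the lower bound.

For the upper bound, keep only the band of width $\ell'p$ with $\ell'<1$, and apply D.3. By Proposition 3.2, $r\to1$ as $\ell'\to1$. □
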